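\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\tau_{\mathrm{RR}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\BetaD}{Beta}

\title{Guaranteeing Coverage: Exact and Efficient\\ Risk Ratio Intervals from Observational Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Risk Ratio (RR) is most useful when events are rare, which is also when normal approximations are least reliable. Exact intervals are available for a two-arm trial, but inference on the confounder-adjusted RR of a population usually rests on asymptotics. For binary outcomes and discrete confounders, we construct an explicit test and confidence interval that use no propensity score, sample splitting or tuning parameter. The test of $\mathrm{RR}=1$ has guaranteed level at every sample size under unconfoundedness alone, whatever the number of strata, the overlap and the heterogeneity of the effect. The interval has guaranteed coverage whenever multiplying a stratum's baseline risk by the RR, or dividing its treated risk by the RR, gives a number at most one. A simple enlargement is valid without this condition. The interval asymptotically coincides with the semiparametrically efficient Wald interval, even for rare events, as soon as strata contain much more than $\log n$ patients. With much fewer than $\log n$ patients per stratum, no interval with the same guarantee can be efficient. For a single $2\times2$ table, the test has a closed form and uniformly improves on Fisher's exact test.
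\end{abstract}

\section{Introduction}

\paragraph{Risk Ratio inference in trials.}
A Randomized Controlled Trial (RCT) with a binary outcome is summarized by one $2\times2$ table. The usual interval for its Risk Ratio (RR) is that of \citet{katz}. When events are few, one turns to \emph{exact} procedures, meaning those whose error probability is at most the nominal level at every sample size \citep{wangshan,fayhuns}. These are feasible because there is only one nuisance parameter, which can be removed by conditioning or by maximization.

\paragraph{Risk Ratio inference in observational data.}
In an observational study, the target is the ratio of the two counterfactual risks in the population. \citet{bjs} derive its efficiency bound, show that a ratio of augmented inverse propensity weighted means (RR-AIPW) attains it, and recommend this estimator. They also study the coverage of the associated Wald intervals. Their guarantees are asymptotic, for a fixed distribution satisfying overlap.

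Exact inference is much harder here, even with a discrete confounder. With $J$ strata there are $4J-2$ nuisance parameters, and the estimand involves products of unknown stratum frequencies and unknown risks. Conditioning does not help. The Mantel--Haenszel test and its exact version \citep{mh,birch} test the absence of an effect \emph{in every stratum}. Consider two equally frequent strata with propensity scores $0.5$ and $0.1$, and with (treated, control) risks $(0.2,0.1)$ and $(0.1,0.2)$. The population RR equals one, yet these tests reject with probability tending to one. We ask whether one explicit procedure can be both exact for the population RR and as precise as RR-AIPW.

\paragraph{Contributions.}
We construct such a procedure for binary outcomes and discrete confounders. In Section~\ref{sec:rct}, we attach a piecewise polynomial function to a $2\times2$ table and define a $p$-value as a ratio of two one-dimensional integrals. In an RCT, this gives an exact interval and a closed-form improvement of Fisher's test. In Section~\ref{sec:obs}, we adjust for confounding by multiplying these functions over strata. Our main result, Theorem~\ref{thm:exact}, shows that the resulting test of $\RR=1$ is exact under unconfoundedness alone. It also shows that the interval is exact under a range condition on the risks. Theorem~\ref{thm:eff} shows that the interval attains the efficiency bound of \citet{bjs}, allowing vanishing risks and up to $o(n/\log n)$ strata. Proposition~\ref{prop:lower} shows that this order is the best possible. Proposition~\ref{prop:free} removes the range condition by an enlargement, which is asymptotically empty when the condition holds strictly.

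\paragraph{Related work - Finite-sample inference.}
For the mean of a bounded variable, exact and asymptotically efficient intervals go back to \citet{romano}. The closest results to ours concern the explicit statistic of \citet{gaffke}, whose validity was proved by \citet{vlassis} and whose efficiency was proved by \citet{ming}; see also \citet{martinez}. These results apply to weighted outcomes when the propensity score is known. They do not cover weights estimated from the same data. Melded intervals \citep{fpb} concern a known function of two binomial risks.

For observational data, \citet{rothe} and \citet{armstrong} obtain finite-sample guarantees with Gaussian outcomes, for effects defined conditionally on the covariates. \citet{vovk} give concentration-based intervals for the adjustment formula, and \citet{zeng} study estimation rates with many strata. In principle, any statistic can be made exact by maximizing its tail probability over the nuisance parameters \citep{boschloo,bergerboos}, but here this is a nonconvex problem in dimension $4J-2$.

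Our construction borrows two ideas. Products indexed by a scalar bet, and their integrals over the bet, are central to inference by betting \citep{wsr,orabona}. The leave-one-out identity and the shape of the test function in our main proof come from Stein's method \citep{stein,chen}. We use them without a reference distribution, so there is no approximation error to bound.

\section{An Exact Risk Ratio Interval in RCT}\label{sec:rct}

\paragraph{Problem setting}
Let $X$ be a covariate with values in a countable set of strata, $T\in\{0,1\}$ a treatment, and $Y^{(0)},Y^{(1)}\in\{0,1\}$ the potential outcomes. We observe $n$ i.i.d.\ copies of $(X,T,Y)$, where $Y=Y^{(T)}$. Write $\psi_t=\E[Y^{(t)}]$. We suppose throughout that $\psi_0,\psi_1>0$, and our target is
\[
\RR=\psi_1/\psi_0 .
\]
We test $\RR\le\theta$ for each $\theta>0$, and then invert the tests.

\begin{assumption}[\textbf{Bernoulli trial}]\label{a:rct}
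$T$ is independent of $(Y^{(0)},Y^{(1)})$.
\end{assumption}

Call a patient \emph{favorable} if $(T,Y)$ equals $(1,1)$ or $(0,0)$, since such a patient suggests a large RR. Call the other patients \emph{unfavorable}. In a $2\times2$ table, let $a_t$ and $b_t$ be the numbers of favorable and unfavorable patients in arm $t$. Put $n_t=a_t+b_t$ and $N=n_0+n_1$. An arm may be empty.

\begin{definition}[\textbf{Table function}]\label{def:table}
For $s>0$ and $d_0,d_1\in\mathbb R$, and with $0^0=1$, let
\begin{equation}\label{eq:G}
F_t(u)=\one_{u\ge0}\,\frac{u^{b_t}(u+d_t)_+^{a_t}}{n_t!},
\qquad
G(s,d_1,d_0)=N!\int_{[0,s]}F_0(s-u)\,dF_1(u).
\end{equation}
For $\lambda<1/\theta$, evaluate at $s=1-\lambda\theta$, $d_1=\lambda$, $d_0=\lambda\theta$ and set
\[
w(\lambda)=G,\qquad A_t(\lambda)=\frac1N\frac{\partial G}{\partial d_t}\quad(N\ge1).
\]
Both functions are set to zero for $\lambda\ge1/\theta$.
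\end{definition}

The variable $u$ plays the role of the unknown probability of treatment. Indeed, on its support, $F_1(u)F_0(s-u)$ is proportional to
\[
u^{n_1}(1-u)^{n_0}\prod_{i}\Big(1+\lambda\Big[\frac{T_iY_i}{u}-\theta\,\frac{(1-T_i)Y_i}{1-u}\Big]\Big).
\]
This is the likelihood of the treatments, multiplied by the wealth from betting $\lambda$ on the Horvitz--Thompson contrasts.

The integral in \eqref{eq:G} is explicit. Put $(h_t,o_t)=(b_t,|d_t|)$ if $d_t<0$ and $a_t\ge1$, and $(h_t,o_t)=(a_t,0)$ otherwise. Let $\sigma=s-o_0-o_1$. Expanding $F_t$ in powers of $u-o_t$ gives $G=0$ if $\sigma\le0$, and otherwise
\begin{equation}\label{eq:closed}
G=\sum_{k_0=0}^{h_0}\sum_{k_1=0}^{h_1}\frac{N!\,\sigma^{N-k_0-k_1}}{(N-k_0-k_1)!}
\prod_{t=0}^1\binom{h_t}{k_t}\frac{(n_t-k_t)!}{n_t!}\,|d_t|^{k_t}.
\end{equation}
For a nonnegative function $f$ of $\lambda$, write
\[
I_-(f)=\int_{-\infty}^0f,\qquad I_+(f)=\int_0^\infty f,\qquad K(f)=\frac{I_-(f)}{I_-(f)+I_+(f)} .
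\]

\begin{definition}[\textbf{Trial $p$-value and interval}]\label{def:trial}
Form the table of all $n$ patients. Let $p(\theta)=\max_{t:\,a_t\ge1}K(A_t)$ if $w$ is integrable, and $p(\theta)=1$ otherwise. For $\alpha\in(0,1)$, let
\begin{equation}\label{eq:limits}
\underline\tau=\sup\{\theta>0:p(\theta)\le\alpha/2\},\qquad \overline\tau=1/\underline\tau',
\end{equation}
where $\underline\tau'$ is $\underline\tau$ computed after exchanging the two arms, $\sup\emptyset=0$ and $1/0=\infty$.
\end{definition}

\begin{proposition}[\textbf{Coverage in RCT}]\label{prop:rct}
Grant Assumption~\ref{a:rct}. For all $n$, all $\alpha\in(0,1)$ and all $\theta\ge\RR$,
\[
\Pb(p(\theta)\le\alpha)\le\alpha
\qquad\text{and}\qquad
\Pb(\underline\tau\le\RR\le\overline\tau)\ge1-\alpha .
\]
Both statements also hold conditionally on the treatment assignments.
\end{proposition}

\paragraph{Link with Fisher's test}
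For fixed $b_0,b_1$, let $p_{\mathrm F}(a_1,a_0)$ be the one-sided $p$-value of Fisher's exact test. It is the hypergeometric probability of at least $a_1$ treated events, given the margins of the table.

\begin{proposition}[\textbf{Improvement of Fisher's test}]\label{prop:fisher}
If $a_0,a_1\ge1$, then
\[
p(1)=\max\{p_{\mathrm F}(a_1+1,a_0),\ p_{\mathrm F}(a_1,a_0+1)\}<p_{\mathrm F}(a_1,a_0).
\]
Otherwise $p(1)=p_{\mathrm F}(a_1,a_0)=1$.
\end{proposition}

One may therefore add a fictitious favorable patient to the arm where it helps least, and Fisher's test remains valid given the arm sizes. With $4$ events among $4$ treated patients and $1$ event among $5$ controls, Fisher's $p$-value is $5/126\approx0.040$, while $p(1)=1/42\approx0.024$.

\section{Exact Risk Ratio Intervals in Observational Studies}\label{sec:obs}

Write $\pi_x=\Pb(X=x)$, $e(x)=\Pb(T=1\mid X=x)$ and $\mu_t(x)=\E[Y^{(t)}\mid X=x]$. All of these are unknown. Conditions on $x$ refer to strata with $\pi_x>0$.

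\begin{assumption}[\textbf{Unconfoundedness}]\label{a:unc}
$T$ is independent of $(Y^{(0)},Y^{(1)})$ given $X$.
\end{assumption}

We do not assume overlap: $e(x)$ may be close to, or equal to, zero or one.

\subsection{The adjusted Risk Ratio interval}

\begin{definition}[\textbf{Adjusted $p$-value and interval}]\label{def:obs}
For each stratum $x$ present in the sample, let $w_x$ and $A_{x,t}$ be the functions attached to its table. Set
\[
W=\prod_xw_x,\qquad \bA_{x,t}=A_{x,t}\prod_{x'\ne x}w_{x'} .
\]
If $W$ is integrable, let
\[
p(\theta)=\max_{(x,t):\,a_{x,t}\ge1}K(\bA_{x,t}).
\]
Otherwise let $p(\theta)=1$. The interval $[\underline\tau,\overline\tau]$ is given by \eqref{eq:limits}.
\end{definition}

When $a_{x,t}\ge2$, the function $\bA_{x,t}$ is proportional to $W$ recomputed without one favorable patient. Thus $p(\theta)$ is essentially the fraction of the area under $W$ that lies to the left of zero, after the most influential favorable patient is removed. By \eqref{eq:closed}, it is obtained by integrating piecewise polynomials of degree at most $n$ in one variable. Moreover, $p(\theta)$ is nondecreasing in $\theta$ (Lemma~\ref{lem:mono}), so the limits can be found by bisection. Strata with an empty arm or with no events need no special treatment.

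\subsection{Finite-sample coverage}

\begin{assumption}[\textbf{Range condition}]\label{a:range}
For all $x$, $\ \RR\,\mu_0(x)\le1$ and $\mu_1(x)/\RR\le1$.
\end{assumption}

In practice, an RR is applied to a patient by multiplying it by the patient's baseline risk \citep{barratt}. Assumption~\ref{a:range} asks only that this rule and its inverse return probabilities. It does not ask that these probabilities be correct. It holds if $\RR=1$, if the conditional RR is constant, or if all risks are at most $\min(\RR,1/\RR)$. For instance, if $1/4\le\RR\le4$, it allows arbitrary heterogeneity among risks up to $25\%$.

\begin{theorem}[\textbf{Exactness in observational studies}]\label{thm:exact}
Grant Assumption~\ref{a:unc}. Let $n\ge1$ and $\alpha\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $\theta\ge\RR$ satisfies $\theta\mu_0(x)\le1$ and $\mu_1(x)\le\theta$ for all $x$, then $\Pb(p(\theta)\le\alpha)\le\alpha$.
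\item In particular, $\Pb(p(1)\le\alpha)\le\alpha$ whenever $\RR\le1$, with no further condition.
\item Under Assumption~\ref{a:range}, $\ \Pb(\underline\tau\le\RR\le\overline\tau)\ge1-\alpha$.
\end{enumerate}
\end{theorem}

The guarantee concerns the population RR, so it accounts for the sampling of the covariates, including strata that were never observed. In (ii), the treatment may help in some strata and harm in others, as in the example of the introduction. Since $\RR\le1$ means $\psi_1-\psi_0\le0$, part (ii) is also an exact test for the sign of the Risk Difference.

The proof rests on an inequality that holds for every dataset:
\[
\one_{p(\theta)\le\alpha}\ \le\ \alpha+\sum_{i=1}^n\varphi_i\,H(W_{-i}),
\qquad H(f)=\min\{(1-\alpha)I_-(f),\ \alpha I_+(f)\}.
\]
Here $W_{-i}$ is $W$ computed without patient $i$. The coefficient $\varphi_i$ is the AIPW score of $\psi_1-\theta\psi_0$, built from the true risks and the empirical propensity scores. Under the null hypothesis, the sum has nonpositive expectation.

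\subsection{Asymptotic efficiency}

Let $N_x$ be the size of stratum $x$ and $\hat\mu_t(x)$ the event rate in its arm $t$ (zero if the arm is empty). Define
\[
\hat\psi_t=\frac1n\sum_xN_x\hat\mu_t(x),\qquad \hat\tau=\hat\psi_1/\hat\psi_0 .
\]
When no arm is empty, $\hat\tau$ is the RR-AIPW estimator with saturated nuisance models and no cross-fitting. For binary outcomes, the efficiency bound of \citet{bjs} reads
\[
V=\frac1{\psi_0^2}\,\E\Big[(\mu_1-\RR\mu_0)^2+\frac{\mu_1(1-\mu_1)}{e}+\RR^2\,\frac{\mu_0(1-\mu_0)}{1-e}\Big],
\]
where all functions are evaluated at $X$. We let the distribution depend on $n$.

\begin{assumption}[\textbf{Asymptotic regime}]\label{a:asym}
For some fixed $\eta\in(0,1/2)$:
\begin{enumerate}[label=(\roman*)]
\item $\eta\le e(x)\le1-\eta$ and $\mu_t(x)\le1-\eta$ for all $x,t$, and $\eta\le\RR\le1/\eta$;
\item $n\psi_0\to\infty$;
\item $n\min_x\pi_x/\log n\to\infty$.
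\end{enumerate}
\end{assumption}

\begin{theorem}[\textbf{Efficiency}]\label{thm:eff}
Grant Assumptions~\ref{a:unc} and~\ref{a:asym}, and fix $\alpha\in(0,1)$. Then $\sqrt{n/V}(\hat\tau-\RR)\stackrel{d}{\to}\mathcal N(0,1)$ and
\[
\underline\tau=\hat\tau-\big(z_{1-\alpha/2}+o_P(1)\big)\sqrt{V/n},
\qquad
\overline\tau=\hat\tau+\big(z_{1-\alpha/2}+o_P(1)\big)\sqrt{V/n},
\]
where $z_{1-\alpha/2}$ is the standard Gaussian quantile.
\end{theorem}

Exactness thus has no first-order cost. Only the \emph{total} expected number of events must diverge, and it may do so arbitrarily slowly. Most strata may contain no event at all. Theorem~\ref{thm:eff} does not use Assumption~\ref{a:range}, so in this regime the coverage tends to $1-\alpha$ even when that assumption fails.

The logarithm in Assumption~\ref{a:asym} is needed by any method with the same guarantee.

\begin{proposition}[\textbf{Necessity of logarithmic stratum sizes}]\label{prop:lower}
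Let $\alpha<1/2$ and $n/J_n=o(\log n)$. Let $C_n$ be any interval that covers $\RR$ with probability at least $1-\alpha$ under all distributions on $J_n$ strata satisfying Assumptions~\ref{a:unc} and~\ref{a:range}. For every $\kappa>0$, there are unconfounded distributions with $X$ uniform on $J_n$ strata, $1/4\le e\le3/4$ and $\mu_0=\mu_1=1/4$, under which
\[
\liminf_{n\to\infty}\Pb\big(\mathrm{length}(C_n)\ge n^{-\kappa}\big)\ge1-2\alpha .
\]
\end{proposition}

For these distributions $V$ is bounded, so the efficient length would be of order $n^{-1/2}$. The obstacle is that small strata cannot rule out a lack of overlap in a small part of the population.

\subsection{Removing the range condition}

Suppose that $X$ takes values in a known set of $J$ strata. Let $\mathcal B$ be the product of the $3J$ Clopper--Pearson intervals of level $1-\alpha/(3J)$ for the $\pi_x$ and the $\mu_t(x)$, using $[0,1]$ for an empty arm. Let $\mathcal R$ be the set of Risk Ratios of those distributions whose parameters lie in $\mathcal B$ and which violate Assumption~\ref{a:range}.

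\begin{proposition}[\textbf{Coverage without the range condition}]\label{prop:free}
Under Assumption~\ref{a:unc} alone, $[\underline\tau,\overline\tau]\cup\mathcal R$ contains $\RR$ with probability at least $1-\alpha$, for every $n$. Moreover, fix a distribution for which all $J$ strata have $\pi_x>0$ and $0<e(x)<1$, and for which the inequalities of Assumption~\ref{a:range} are strict. Then $\Pb(\mathcal R=\emptyset)\to1$.
\end{proposition}

The level $\alpha$ is not split between the two sets, so the enlargement preserves efficiency when the range condition holds strictly.

\section{Conclusion}

For a binary outcome and discrete confounders, inference on the population Risk Ratio can be exact and efficient at once, without knowledge of the propensity score. The procedure multiplies one explicit function per stratum and compares two areas.

Our results are theoretical, and we report no simulations. Two questions remain. First, we do not know whether Theorem~\ref{thm:exact}(iii) needs the range condition; when the condition fails, Proposition~\ref{prop:free} gives coverage but no efficiency guarantee. Second, an outcome in $[0,1]$ can be replaced by a Bernoulli draw with that mean. This preserves coverage but loses precision, and an efficient version for such outcomes remains to be found.

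\section*{Impact Statement}
These guarantees concern sampling error only. They require independent sampling and the absence of confounding within strata. If strata are formed by coarsening continuous covariates, any residual confounding must be assessed separately.

\newpage
\section{Appendix}

\subsection{Preliminary results}

All results in this subsection are deterministic. The main one is Theorem~\ref{thm:pointwise}. Identities and inequalities between functions of $\lambda$ are understood to hold outside a finite set.

For nondecreasing right-continuous functions $F,\tilde F$ vanishing on $(-\infty,0)$, write
\[
\langle F,\tilde F\rangle=\int_{[0,s]}F(s-v)\,d\tilde F(v).
\]
This is the mass of $\{u+v\le s\}$ under $dF\otimes d\tilde F$. It is therefore symmetric, and it is nondecreasing in each argument for the pointwise order. We have $G=N!\langle F_1,F_0\rangle$. An empty table has $w=\one_{\lambda<1/\theta}$, and we use the same value for $W$ when the dataset is empty.

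For a table with $N\ge1$, let
\[
S=\frac1N\frac{\partial G}{\partial s},\qquad B_t=S-A_t ,
\]
evaluated as in Definition~\ref{def:table} and set to zero for $\lambda\ge1/\theta$. Define also
\[
F_t^A(u)=\frac{a_t}{n_t!}\,u^{b_t}(u+d_t)^{a_t-1}\one_{u\ge0,\ u+d_t\ge0},
\qquad
F_t^B(u)=\frac{b_t}{n_t!}\,u^{b_t-1}(u+d_t)_+^{a_t}\one_{u\ge0},
\]
with $F_t^A=0$ if $a_t=0$, and $F_t^B=0$ if $b_t=0$.

\begin{lemma}[\textbf{Calculus of table functions}]\label{lem:calc}
Consider a table with $N\ge1$.
\begin{enumerate}[label=(\roman*)]
\item On $(-\infty,1/\theta)$, $w$ is continuous and piecewise polynomial, with $w(0)=1$. It is positive exactly where $\sigma>0$. Where $\sigma<0$, we have $A_t=B_t=0$.
\item $A_t$ and $B_t$ are nonnegative, and
\begin{equation}\label{eq:euler}
A_1+B_1=A_0+B_0,\qquad w=sS+d_1A_1+d_0A_0,\qquad w'=N(A_1-\theta B_0).
\end{equation}
\item If $a_t=0$, then $A_t=0$. If $a_t\ge1$, then $A_t\le(a_t/n_t)\,w^-$, where $w^-$ is the table function after deleting a favorable patient from arm $t$.
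\item If $b_t\ge1$, then $B_t\ge(b_t/n_t)\,w^-$, where $w^-$ is the table function after deleting an unfavorable patient from arm $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:closed}. For continuity at $\sigma=0$, note that some $o_t$ is then positive, so every exponent of $\sigma$ is at least $a_t\ge1$. Formula \eqref{eq:closed} also shows that $G$ is a polynomial near $(1-\lambda\theta,\lambda,\lambda\theta)$, unless $\lambda=0$ or $\sigma=0$.

We have $\partial F_t/\partial d_t=F_t^A$ and $dF_t=(F_t^A+F_t^B)\,du+F_t(0)\delta_0$. Differentiating $G$ in $d_t$ and in $s$ gives
\begin{equation}\label{eq:AB}
\frac{A_t}{(N-1)!}=\langle F_t^A,F_{1-t}\rangle,
\qquad
\frac{B_t}{(N-1)!}=\langle F_t^B,F_{1-t}\rangle+F_t(0)\,F_{1-t}'(s).
\end{equation}
Both are nonnegative. The first identity in \eqref{eq:euler} holds by definition. The second is Euler's identity, since $G$ is homogeneous of degree $N$. The third is the chain rule: $w'=N(-\theta S+A_1+\theta A_0)$.

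After a favorable patient is deleted, $F_t$ is replaced by a function $F_t^-$ with $F_t^A\le(a_t/n_t)F_t^-$. After an unfavorable patient is deleted, it is replaced by $F_t^-$ with $F_t^B=(b_t/n_t)F_t^-$. In both cases $w^-=(N-1)!\langle F_t^-,F_{1-t}\rangle$, so \eqref{eq:AB} gives (iii) and (iv).
\end{proof}

\begin{lemma}[\textbf{Monotonicity}]\label{lem:mono}
The map $\theta\mapsto p(\theta)$ is nondecreasing.
\end{lemma}

\begin{proof}
Each of $w$, $A_0$ and $A_1$ is an integral of $F_0(s-u)$ or $F_0^A(s-u)$ against a nonnegative measure in $u$ that does not depend on $\theta$. Since $s+d_0=1$, the integrand depends on $\theta$ only through the factor
\[
(1-u-\lambda\theta)^{b_0}\,\one_{1-u-\lambda\theta\ge0}.
\]
This factor is nondecreasing in $\theta$ for $\lambda<0$ and nonincreasing for $\lambda>0$. Hence each $K(\bA_{x,t})$ is nondecreasing in $\theta$, and non-integrability of $W$ persists as $\theta$ grows.
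\end{proof}

Let $\ell_t=s+d_t$, so that $\ell_0=1$ and $\ell_1=1+\lambda(1-\theta)$. These two functions are the same for all strata, which is what allows strata to be combined. Let $\gamma_t=a_t/n_t$, with $\gamma_t=0$ for an empty arm.

\begin{lemma}[\textbf{Single crossing}]\label{lem:cross}
For $t\in\{0,1\}$, wherever $w>0$,
\[
\sgn(\lambda)\,\big[\ell_tA_t-\gamma_tw\big]\le0,
\qquad
\sgn(\lambda)\,\big[\ell_{1-t}B_t-(1-\gamma_t)w\big]\ge0 .
\]
\end{lemma}

\begin{proof}
We drop the index $t$ and mark the other arm with a tilde. Both $d$ and $\tilde d$ have the sign of $\lambda$. Call $q>0$ \emph{admissible} if the measure $d\tilde F$ is carried by $[s-q,\infty)$. The value $q=s$ is always admissible. If $\lambda<0$ and $\tilde a\ge1$, so is $q=s+\tilde d$, which is positive because $w>0$.

We first show that, for admissible $q$,
\begin{equation}\label{eq:flip}
\sgn(\lambda)\,\big[(1-\gamma)(q+d)A-\gamma qB\big]\le0 .
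\end{equation}
If $a=0$, both terms vanish. If $a\ge1$ and $b=0$, then $\gamma=1$ and $B\ge0$, and \eqref{eq:AB} gives $B=0$ for $\lambda<0$. If $a,b\ge1$, then $F(0)=0$ and
\[
b(q+d)F^A(u)-aqF^B(u)=\frac{ab}{(a+b)!}\,u^{b-1}(u+d)^{a-1}\cdot d\cdot(u-q)\,\one_{u\ge0,\ u+d\ge0}.
\]
In \eqref{eq:AB}, this function is evaluated only at points $u=s-v\le q$. This proves \eqref{eq:flip}.

Let $Q_q=(q+d)A+qB=qS+dA$. Then \eqref{eq:flip} has the two equivalent forms
\begin{equation}\label{eq:flip2}
\sgn(\lambda)\,[(q+d)A-\gamma Q_q]\le0,
\qquad
\sgn(\lambda)\,[qB-(1-\gamma)Q_q]\ge0 .
\end{equation}
By \eqref{eq:euler}, $w=Q_s+\tilde d\tilde A$, and $0\le\tilde A\le S$. The first claim of the lemma follows from the first form with $q=s$. For the second claim, we use the second form in three cases.
\begin{itemize}
\item If $\lambda>0$, then $sB\ge(1-\gamma)Q_s\ge(1-\gamma)sS$. Hence $B\ge(1-\gamma)\tilde A$, and $(s+\tilde d)B\ge(1-\gamma)w$.
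\item If $\lambda<0$ and $\tilde a=0$, then $w=Q_s$, and $(s+\tilde d)B\le sB\le(1-\gamma)w$.
\item If $\lambda<0$ and $\tilde a\ge1$, take $q=s+\tilde d$. Then $Q_q=Q_s+\tilde dS\le w$, and $qB\le(1-\gamma)w$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}[\textbf{Leave-one-out inequality}]\label{thm:pointwise}
Fix a dataset, $\theta>0$ and $\alpha\in(0,1)$. For each stratum, choose any $c_x\in[0,\min(1,\theta)]$. For a patient $i$ in stratum $x$, let
\begin{equation}\label{eq:phi}
\varphi_i=\frac{N_x}{n_{x,1}}(Y_i-c_x)\quad\text{if }T_i=1,
\qquad
\varphi_i=\frac{N_x}{n_{x,0}}(c_x-\theta Y_i)\quad\text{if }T_i=0 .
\end{equation}
Then, with $H(f)=\min\{(1-\alpha)I_-(f),\alpha I_+(f)\}$,
\[
\one_{p(\theta)\le\alpha}\le\alpha+\sum_{i=1}^n\varphi_iH(W_{-i}).
\]
\end{theorem}

\begin{proof}
Let $\bB_{x,t}=B_{x,t}\prod_{x'\ne x}w_{x'}$. For a functional $\Psi$, define
\[
\mathcal L_x(\Psi)=(1-c_x)\Psi(\bA_{x,1})-c_x\Psi(\bB_{x,1})+c_x\Psi(\bA_{x,0})-(\theta-c_x)\Psi(\bB_{x,0}),
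\]
and $\mathcal L(\Psi)=\sum_xN_x\mathcal L_x(\Psi)$.

\medskip\noindent\textbf{Reduction.}
By the choice of $c_x$, favorable patients have $\varphi_i\ge0$ and unfavorable patients have $\varphi_i\le0$. The functionals $H$ and $I_+$ are nonnegative, nondecreasing and positively homogeneous. Grouping patients by stratum, arm and outcome, Lemma~\ref{lem:calc}(iii)--(iv) gives
\begin{equation}\label{eq:reduce}
\sum_i\varphi_i\Psi(W_{-i})\ge\mathcal L(\Psi)\qquad\text{for }\Psi\in\{H,I_+\}.
\end{equation}
If $\Psi$ is linear, the terms in $c_x$ cancel by \eqref{eq:euler}, and the product rule gives $\mathcal L(\Psi)=\Psi(W')$. In particular,
\begin{equation}\label{eq:plus}
\mathcal L(I_+)=\int_0^{1/\theta}W'\ \ge\ -W(0)=-1 .
\end{equation}

\medskip\noindent\textbf{The non-integrable case.}
On $\lambda\le0$, each $\sigma_x$ is an affine function of $\lambda$ equal to one at zero. Suppose that all of them are positive on $(-\infty,0)$. Deleting a patient cannot decrease $\sigma_x$. Hence $W$ and all the $W_{-i}$ are positive piecewise polynomials on $(-\infty,0)$, and none is integrable. Then $p(\theta)=1$ and $H(W_{-i})=\alpha I_+(W_{-i})$. The result follows from \eqref{eq:reduce} and \eqref{eq:plus}.

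From now on, suppose that some $\sigma_x$ becomes negative. By Lemma~\ref{lem:calc}(i), $W$ has bounded support, and all the $\bA_{x,t}$ and $\bB_{x,t}$ vanish where $W$ does. Therefore
\[
\mathcal L(I_-)=\int_{-\infty}^0W'=1 .
\]

\medskip\noindent\textbf{The case $p(\theta)\le\alpha$.}
Here $H(\bA_{x,t})=(1-\alpha)I_-(\bA_{x,t})$ for all $(x,t)$. We always have $H(\bB_{x,t})\le(1-\alpha)I_-(\bB_{x,t})$. Thus $\mathcal L(H)\ge(1-\alpha)\mathcal L(I_-)=1-\alpha$, as required. It remains to prove that $\mathcal L(H)\ge-\alpha$ in all cases.

\medskip\noindent\textbf{Two ratios common to all strata.}
A stratum in which $\sigma_x$ becomes negative has $a_{x,1}\ge1$, because $s+d_0=1$. In that stratum $\sigma_x\le\ell_1$ for $\lambda<0$. Also $\ell_1\ge\min(1,1/\theta)$ on $[0,1/\theta]$. So $\ell_1>0$ wherever $W>0$. Set $W/\ell_1=0$ where $W=0$. This function is integrable, since Lemma~\ref{lem:cross} bounds it by $\bA_{x,1}/\gamma_{x,1}$ for $\lambda<0$. Define
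\[
r_t=\frac{I_-(W/\ell_t)}{I_+(W/\ell_t)},\qquad L_r(f)=I_-(f)-rI_+(f).
\]
The form of $\ell_1$ shows that $r_1\ge r_0$ if $\theta\le1$, and $r_1\le r_0$ if $\theta\ge1$.

Multiply the inequalities of Lemma~\ref{lem:cross} by $\prod_{x'\ne x}w_{x'}$, divide by the relevant $\ell_0$ or $\ell_1$, and integrate over each half-line. This gives, for all $x$ and $t$,
\begin{equation}\label{eq:sep}
L_{r_t}(\bA_{x,t})\ge0\ge L_{r_t}(\bB_{x,1-t}).
\end{equation}
By \eqref{eq:euler}, $\bA_{x,1}-\bB_{x,0}$ and $\bA_{x,0}-\bB_{x,1}$ are the same function. By \eqref{eq:sep}, $L_r$ is nonnegative on this function at both $r=r_0$ and $r=r_1$. Since $L_r$ is affine in $r$,
\begin{equation}\label{eq:between}
L_r(\bA_{x,t})\ge L_r(\bB_{x,1-t})\qquad\text{for every $r$ between $r_0$ and $r_1$.}
\end{equation}

\medskip\noindent\textbf{The lower bound.}
Let $\rho=\alpha/(1-\alpha)$, and let $r^\star$ be the point between $r_0$ and $r_1$ that is closest to $\rho$. Set
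\[
\Psi(f)=\min\{I_-(f),\rho I_+(f)\}-\min(r^\star,\rho)\,I_+(f).
\]
We claim that $\Psi(\bA)\ge\Psi(\bB)$ for every pair $(\bA,\bB)=(\bA_{x,t},\bB_{x,1-t})$.
\begin{itemize}
\item If $\rho=r^\star$, then $\Psi=\min(L_\rho,0)$, and \eqref{eq:between} applies.
\item If $\rho<r^\star=\min(r_0,r_1)$, then again $\Psi=\min(L_\rho,0)$. By \eqref{eq:sep}, $\Psi(\bA)=0\ge\Psi(\bB)$.
\item If $\rho>r^\star=\max(r_0,r_1)$, then $\Psi=\min\{L_{r^\star},(\rho-r^\star)I_+\}$. By \eqref{eq:sep}, $\Psi(\bB)=L_{r^\star}(\bB)\le0$. By \eqref{eq:between}, $\Psi(\bA)\ge\min\{L_{r^\star}(\bA),0\}\ge L_{r^\star}(\bB)$.
\end{itemize}
Furthermore, if $\theta<1$, then $r^\star\le r_1$, and \eqref{eq:sep} gives $\Psi(\bA_{x,1})\ge0$. If $\theta>1$, then $r^\star\ge r_1$, and \eqref{eq:sep} gives $\Psi(\bB_{x,0})\le0$. With $\theta_*=\min(1,\theta)$, all four terms in
\begin{align*}
\mathcal L_x(\Psi)={}&(\theta_*-c_x)\big[\Psi(\bA_{x,1})-\Psi(\bB_{x,0})\big]+c_x\big[\Psi(\bA_{x,0})-\Psi(\bB_{x,1})\big]\\
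&+(1-\theta_*)\Psi(\bA_{x,1})+(\theta_*-\theta)\Psi(\bB_{x,0})
\end{align*}
are therefore nonnegative. Finally, $H=(1-\alpha)\{\Psi+\min(r^\star,\rho)I_+\}$, so \eqref{eq:plus} yields
\[
\mathcal L(H)\ge-(1-\alpha)\min(r^\star,\rho)\ge-\alpha.\qedhere
\]
\end{proof}

The last preliminary result is used only for efficiency. For a table with both arms nonempty, let $\hat\mu_t$ be the event rates and $M=a_1+b_0$ the number of events. Put
\[
\hat\delta=\hat\mu_1-\theta\hat\mu_0,
\qquad
\hat v=N\hat\delta^2+\frac{N^2}{n_1}\hat\mu_1(1-\hat\mu_1)+\theta^2\frac{N^2}{n_0}\hat\mu_0(1-\hat\mu_0).
\]

\begin{lemma}[\textbf{Quadratic expansion}]\label{lem:expand}
If $b_1\ge1$, then $w$ is log-concave. Moreover, for $\eta\in(0,1/2)$ there are $c,C>0$, depending only on $\eta$, with the following property. Suppose that $b_1\ge1$, $\theta\le2/\eta$, $N\ge C$ and $\min(n_0,n_1)\ge\eta N/2$. Let $\varepsilon=\lambda^2M(N^{-1/2}+|\lambda|)$. If $|\lambda|+\varepsilon\le c$, then
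\[
\big|\log w(\lambda)-\lambda N\hat\delta+\tfrac12\lambda^2\hat v\big|\le C\big(\varepsilon+\exp(-cN)\big).
\]
The same bound holds if the integral in \eqref{eq:G} is restricted to $|\lambda|<u<s-\theta|\lambda|$.
\end{lemma}

\begin{proof}
Since $b_1\ge1$, the measure $dF_1$ has a density. On its support, this density is
\[
\frac1{(n_1-1)!}\prod_{l=1}^{n_1-1}(u+\lambda y_l).
\]
If $a_1=0$, all the $y_l$ are zero. Otherwise they consist of $b_1-1$ zeros, $a_1-1$ ones and the value $b_1/n_1$. In both cases,
\[
\sum_ly_l=(n_1-1)\hat\mu_1,\qquad\sum_l(y_l-\hat\mu_1)^2=(n_1-2)\hat\mu_1(1-\hat\mu_1).
\]
The integrand defining $w$ is thus a product of nonnegative affine functions of $(u,\lambda)$ on a convex set, and is zero elsewhere. It is log-concave. Marginals of log-concave functions are log-concave \citep{prekopa}, which proves the first claim.

\medskip\noindent\textbf{Change of variable.}
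Below, constants depend only on $\eta$. Let $\hat e=n_1/N$ and $\hat c=(1-\hat e)\hat\mu_1+\theta\hat e\hat\mu_0$. Put $\xi_l=y_l-\hat c$, and put $\zeta_k=\hat c-\theta Y_k$ for each control $k$. Substituting $u=z-\lambda\hat c$ gives
\begin{equation}\label{eq:beta}
w(\lambda)=\frac{N!}{(n_1-1)!\,n_0!}\int_D\prod_l(z+\lambda\xi_l)\prod_k(1-z+\lambda\zeta_k)\,dz .
\end{equation}
All factors are nonnegative on $D$. For both the full and the restricted integral, $[\beta,1-\beta]\subset D\subset[-\beta,1+\beta]$ up to endpoints. Here $\beta=O(|\lambda|)$ is chosen so that it also bounds every $|\lambda\xi_l|$ and $|\lambda\zeta_k|$.

Let $Z\sim\BetaD(n_1,n_0+1)$, which is the law of the $n_1$-th smallest of $N$ uniform variables. Their empirical distribution function equals $\hat e$ at $Z$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} therefore gives $\Pb(|Z-\hat e|>y)\le2\exp(-2Ny^2)$. In particular, $\Xi=1+N(Z-\hat e)^2$ has a uniformly exponential tail.

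\medskip\noindent\textbf{Tails.}
Let $D_0=\{z:|z-\hat e|\le\eta/4\}$, which lies in $D$ for small $|\lambda|$. On $D\setminus D_0$, bound the product in \eqref{eq:beta} by $(z+\beta)^{n_1-1}(1-z+\beta)^{n_0}$ and rescale $[-\beta,1+\beta]$ to $[0,1]$. For small $|\lambda|$, this region contributes at most
\[
(1+2\beta)^N\,\Pb(|Z-\hat e|>\eta/8)\le2\exp(-cN).
\]
Since $|\lambda N\hat\delta|+\lambda^2\hat v=O(|\lambda|N)$, the contribution remains exponentially small after division by $\exp(\lambda N\hat\delta-\lambda^2\hat v/2)$.

\medskip\noindent\textbf{Main part.}
We have $|\hat\delta|+\hat c=O(M/N)$ and $\sum\xi_l^2+\sum\zeta_k^2=O(M)$. Expanding logarithms, the contribution of $D_0$ is
\[
\E\Big[\one_{Z\in D_0}\exp\Big(\lambda g_1(Z)-\tfrac12\lambda^2g_2(Z)+O(|\lambda|^3M)\Big)\Big],
\qquad
g_j(z)=\frac{\sum_l\xi_l^j}{z^j}+\frac{\sum_k\zeta_k^j}{(1-z)^j}.
\]
Now $\sum\xi_l=(n_1-1)\hat e\hat\delta$ and $\sum\zeta_k=n_0(1-\hat e)\hat\delta$. Also $\E[1/Z]=N/(n_1-1)$ and $\E[1/(1-Z)]=N/n_0$. Hence
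\[
\E[g_1(Z)]=N\hat\delta,
\qquad
g_1(z)-N\hat\delta=\hat\delta\Big[\frac{N(z-\hat e)^2}{z(1-z)}-\frac{\hat e}{z}\Big].
\]
The formulas for the $y_l$ give $g_2(\hat e)=\hat v+O(M/N)$, and $g_2'=O(M)$ on $D_0$. On $\{Z\in D_0\}$, the exponent is therefore $\lambda N\hat\delta-\lambda^2\hat v/2+R$, where
\[
R=\lambda\big(g_1(Z)-N\hat\delta\big)+O(\varepsilon\Xi),
\qquad
|R|\le C\big(|\lambda\hat\delta|+\varepsilon\big)\Xi .
\]
The variable $g_1(Z)-N\hat\delta$ is centered and has second moment $O(N^2)$. By the Cauchy--Schwarz inequality, its expectation on $\{Z\in D_0\}$ is $O(\exp(-cN))$. Using $|\exp(R)-1-R|\le R^2\exp|R|$ and the tail of $\Xi$, we obtain
\[
\E[\one_{Z\in D_0}\exp(R)]=1+O\big(\varepsilon+\lambda^2\hat\delta^2+\exp(-cN)\big).
\]
Finally $\lambda^2\hat\delta^2=O(\lambda^2M/N)=O(\varepsilon)$. Taking logarithms completes the proof.
\end{proof}

\subsection{Proofs of Section~\ref{sec:rct}}

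\subsubsection{Coverage in RCT}

\begin{proof}[Proof of Proposition~\ref{prop:rct}]
Apply Theorem~\ref{thm:pointwise} with a single stratum, $\theta=\RR$ and $c=\psi_1=\theta\psi_0$. This value satisfies $c\le\min(1,\theta)$. Given the treatments, each $\varphi_i$ is centered and independent of $W_{-i}$. Hence $p(\RR)\le\alpha$ has conditional probability at most $\alpha$.

By Lemma~\ref{lem:mono}, the same bound holds for $p(\theta)$ when $\theta\ge\RR$. By the same lemma, $\underline\tau>\RR$ implies $p(\RR)\le\alpha/2$. Exchanging the arms handles $\overline\tau$.
\end{proof}

\subsubsection{Link with Fisher's test}

\begin{proof}[Proof of Proposition~\ref{prop:fisher}]
Let $\theta=1$. If $a_0a_1=0$, then $\sigma\ge1$ for $\lambda<0$, so $p(1)=1$. In that case $a_1$ is the smallest value compatible with the margins, so $p_{\mathrm F}=1$.

Suppose that $a_0,a_1\ge1$. We use the identity of \citet{altham}: for independent Beta variables,
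\begin{equation}\label{eq:altham}
p_{\mathrm F}(a_1,a_0)=\Pb\big(\BetaD(a_1,b_0+1)\le\BetaD(b_1+1,a_0)\big).
\end{equation}
To see it, give the patients independent uniform labels and treat those with the $n_1$ smallest labels. At least $a_1$ events are treated exactly when the $a_1$-th event label precedes the $(b_1+1)$-th non-event label.

With $d_0=d_1=\lambda$, let $\Gamma(r,\lambda)=\int F_1^A(u)F_0(r-\lambda-u)\,du$. By \eqref{eq:AB}, $A_1=(N-1)!\,\partial_r\Gamma(1,\cdot)$. The function $\Gamma$ is homogeneous of degree $N$, is locally Lipschitz in $r$, and vanishes for $|\lambda|>r$. Therefore
\[
I_\pm(\Gamma(r,\cdot))=r^{N+1}I_\pm(\Gamma(1,\cdot)).
\]
Differentiating at $r=1$ gives $K(A_1)=K(\Gamma(1,\cdot))$. With $u'=u+\lambda$, the integrand of $\Gamma(1,\lambda)$ is proportional to
\[
u^{b_1}(1-u)^{a_0}\,(u')^{a_1-1}(1-u')^{b_0}\qquad\text{on }[0,1]^2 .
\]
Hence $K(A_1)=\Pb(\BetaD(a_1,b_0+1)\le\BetaD(b_1+1,a_0+1))=p_{\mathrm F}(a_1,a_0+1)$. In the same way, $K(A_0)=p_{\mathrm F}(a_1+1,a_0)$. Both are strictly smaller than \eqref{eq:altham}, by the stochastic ordering of Beta distributions.
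\end{proof}

\subsection{Proofs of Section~\ref{sec:obs}}

\subsubsection{Finite-sample coverage}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Under the conditions of (i), both $\mu_1(x)$ and $\theta\mu_0(x)$ lie in $[0,\min(1,\theta)]$. We may thus apply Theorem~\ref{thm:pointwise} with
\[
c_x=\frac{n_{x,0}\,\mu_1(x)+n_{x,1}\,\theta\mu_0(x)}{N_x}.
\]
Let $\delta(x)=\mu_1(x)-\theta\mu_0(x)$. Then \eqref{eq:phi} becomes $\varphi_i=\delta(X_i)+\chi_i$, where, for $X_i=x$,
\[
\chi_i=\frac{N_x}{n_{x,1}}\big(Y_i-\mu_1(x)\big)\quad\text{if }T_i=1,
\qquad
\chi_i=-\theta\,\frac{N_x}{n_{x,0}}\big(Y_i-\mu_0(x)\big)\quad\text{if }T_i=0 .
\]
The variable $H(W_{-i})$ is nonnegative, takes finitely many finite values, and depends only on the other patients. By Assumption~\ref{a:unc}, $\chi_i$ is centered given all covariates, all treatments and the other outcomes. Hence $\E[\chi_iH(W_{-i})]=0$. By independence,
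\[
\E[\delta(X_i)H(W_{-i})]=(\psi_1-\theta\psi_0)\,\E[H(W_{-i})]\le0 .
\]
Taking expectations in Theorem~\ref{thm:pointwise} proves (i). Part (ii) is the case $\theta=1$.

For (iii), apply (i) with $\theta=\RR$ and level $\alpha/2$. By Lemma~\ref{lem:mono}, $\Pb(\underline\tau>\RR)\le\alpha/2$. Assumption~\ref{a:range} is unchanged when the arms are exchanged, so $\Pb(\overline\tau<\RR)\le\alpha/2$ as well.
\end{proof}

\subsubsection{Asymptotic efficiency}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Let $m=n\psi_0$ and $v=n\psi_0^2V$. By Assumption~\ref{a:asym}, $v\asymp m\to\infty$, and so $\sqrt{V/n}=\sqrt v/m\to0$. Write $e_1=e$ and $e_0=1-e$.

For large $n$ there are at most $n$ strata. Chernoff's bound and a union bound show that, with probability tending to one,
\begin{equation}\label{eq:design}
n_{x,t}=(1+o(1))\,n\pi_xe_t(x)\quad\text{uniformly in }(x,t),
\end{equation}
and every arm of every stratum contains a patient with $Y=0$. Conditional moments below are taken given covariates and treatments satisfying \eqref{eq:design}. Define
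\[
\Delta(\theta)=\sum_xN_x\hat\delta_x=n(\hat\psi_1-\theta\hat\psi_0),\qquad\hat v(\theta)=\sum_x\hat v_x .
\]

\medskip\noindent\textbf{Asymptotic normality.}
Let $\varphi^\star_i$ be the score $\delta(X_i)+\chi_i$ of the previous proof at $\theta=\RR$, with $N_x/n_{x,t}$ replaced by $1/e_t(x)$. The $\varphi_i^\star$ are i.i.d., centered and uniformly bounded, and their sum has variance $v$. We have $\Delta(\RR)=\sum_i(\delta(X_i)+\chi_i)$. By \eqref{eq:design}, $\Delta(\RR)-\sum_i\varphi_i^\star$ is conditionally centered with conditional variance $o(m)$. Lindeberg's theorem gives $\Delta(\RR)/\sqrt v\stackrel d\to\mathcal N(0,1)$.

Next, let $k_x$ be any uniformly bounded functions of the covariates and treatments. Then
\begin{equation}\label{eq:errors}
\sum_xk_xN_x\big(\hat\mu_t(x)-\mu_t(x)\big)=O_P(\sqrt m),
\qquad
\sum_xN_x\big(\hat\mu_t(x)-\mu_t(x)\big)^2=o_P(m).
\end{equation}
Indeed, the first sum is conditionally centered with conditional variance $O(m)$. The second has conditional mean $O(\sum_x\mu_t(x))=O(m/(n\min_x\pi_x))$. In particular, $\hat\psi_0/\psi_0\to1$ in probability. The first claim follows, because $\hat\tau-\RR=\Delta(\RR)/(n\hat\psi_0)$.

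Expanding $\hat v(\RR)$ around the true risks and using \eqref{eq:design} and \eqref{eq:errors} gives $\hat v(\RR)=v+o_P(m)$. As $\hat v(\theta)$ is a quadratic polynomial in $\theta$ with coefficients $O_P(m)$, the same holds for any $\theta=\RR+o_P(1)$.

\medskip\noindent\textbf{Limit of the $p$-value.}
Fix $\kappa\in\mathbb R$ and take $\theta=\hat\tau+\kappa\sqrt{V/n}$. Then $\Delta(\theta)/\sqrt v\to-\kappa$ and $\hat v(\theta)/v\to1$ in probability. Deleting one patient changes $\Delta(\theta)$ and $\hat v(\theta)$ by $O(1)$.

Apply Lemma~\ref{lem:expand} with $\lambda=h/\sqrt v$ to every stratum, after deleting a favorable patient $i$. The total number of events is $O_P(m)$. For bounded $h$, the errors therefore sum to
\[
O_P\big((\min_xN_x)^{-1/2}+m^{-1/2}+n\exp(-c\min_xN_x)\big)=o_P(1).
\]
Hence, uniformly over favorable $i$ and over $h$ in compact sets,
\begin{equation}\label{eq:lan}
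\log W_{-i}(h/\sqrt v)=-\kappa h-h^2/2+o_P(1).
\end{equation}
The left side is concave in $h$ and vanishes at zero. Let $h_0=2|\kappa|+4$. Applying \eqref{eq:lan} at $\pm h_0$ shows that, with probability tending to one, $W_{-i}(h/\sqrt v)\le\exp(-|h|)$ for all $|h|\ge h_0$ and all favorable $i$.

Let $i$ belong to arm $t$ of stratum $x$. By Lemma~\ref{lem:calc}(iii), $\bA_{x,t}/\gamma_{x,t}\le W_{-i}$. Moreover, $F_t^A/\gamma_t$ agrees on $(|d_t|,\infty)$ with the function $F_t^-$ of the reduced table. Thus $A_{x,t}/\gamma_{x,t}$ is at least the restricted integral of Lemma~\ref{lem:expand} for that table. It follows that \eqref{eq:lan} and the tail bound also hold for $\bA_{x,t}/\gamma_{x,t}$. Integrating over the two half-lines gives
\[
p\big(\hat\tau+\kappa\sqrt{V/n}\big)\stackrel{p}{\to}
\frac{\int_{-\infty}^0\exp(-\kappa h-h^2/2)\,dh}{\int_{\mathbb R}\exp(-\kappa h-h^2/2)\,dh}=\Phi(\kappa),
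\]
where $\Phi$ is the standard Gaussian distribution function.

\medskip\noindent\textbf{Endpoints.}
Take $\kappa$ slightly below and slightly above $-z_{1-\alpha/2}$. Lemma~\ref{lem:mono} then gives the expansion of $\underline\tau$. Exchanging the arms preserves Assumption~\ref{a:asym} and replaces $(\hat\tau,V)$ by $(1/\hat\tau,V/\RR^4)$. Taking the reciprocal of the resulting expansion gives that of $\overline\tau$.
\end{proof}

\subsubsection{Necessity of logarithmic stratum sizes}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use priors with matching moments, as in \citet{wuyang} and \citet{zeng}. We may assume that $\kappa<1$. Write $J=J_n$, and let
\[
D=\Big\lfloor\frac{\kappa\log n}{2\log16}\Big\rfloor,\qquad\varepsilon=16^{-D}\ge n^{-\kappa/2}.
\]
Let $\nu$ be the uniform distribution on $[1/4,3/4]$. With $P_k$ the Legendre polynomials, define
\[
R(z)=\sum_{k=0}^D(2k+1)P_k(-2)P_k(4z-2).
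\]
By orthogonality, $\int fR\,d\nu=f(0)$ for every polynomial $f$ of degree at most $D$. Since $|P_k|\le1$ on $[-1,1]$ and $|P_k(-2)|\le4^k$, we have $|R|\le(D+1)^24^D\le16^D$ on $[1/4,3/4]$. Therefore
\[
\nu'=\varepsilon\delta_0+(1-\varepsilon R)\,\nu
\]
is a probability distribution with the same first $D$ moments as $\nu$.

Consider two priors, both with $X$ uniform and $\mu_0=1/4$. Under the first, the $e(x)$ are i.i.d.\ from $\nu$ and $\mu_1=1/4$, so $\RR=1$. Under the second, the $e(x)$ are i.i.d.\ from $\nu'$, and $\mu_1(x)$ equals $1/2$ if $e(x)=0$ and $1/4$ otherwise. Then $\RR=1+Z/J$, where $Z$ is binomial with parameters $J$ and $\varepsilon$. Since $J\varepsilon\to\infty$, we have $\RR\ge1+\varepsilon/2$ with probability tending to one. All these distributions satisfy Assumption~\ref{a:range}.

Given covariates with $\max_xN_x\le D$, the data have the same law under both priors. Indeed, the law of the treatments involves only the first $D$ moments, and every observed outcome is an independent Bernoulli variable with mean $1/4$. Also,
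\[
\Pb\big(\max_xN_x>D\big)\le n\,\frac{(n/J)^D}{D!}\le n\Big(\frac{3n}{JD}\Big)^D\to0 .
\]
So the two mixtures are at total variation distance $o(1)$.

Under the second mixture, $\sup C_n\ge1+\varepsilon/2$ with probability at least $1-\alpha-o(1)$. The same is then true under the first, where also $1\in C_n$ with probability at least $1-\alpha$. Hence some distribution in the support of the first prior gives $\mathrm{length}(C_n)\ge\varepsilon/2$ with probability at least $1-2\alpha-o(1)$. Finally, $\varepsilon/2\ge n^{-\kappa}$ for large $n$.
\end{proof}

\subsubsection{Removing the range condition}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
If the true distribution satisfies Assumption~\ref{a:range}, Theorem~\ref{thm:exact} applies. If it does not, then $\RR\in\mathcal R$ whenever $\mathcal B$ contains the true parameters. By a union bound, this has probability at least $1-\alpha$.

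Under the conditions of the second claim, Assumption~\ref{a:range} holds on a neighborhood of the true parameters, by continuity. All arm sizes diverge, so $\mathcal B$ lies in that neighborhood with probability tending to one.
\end{proof}

\end{document}
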